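# Near-Optimal Quantum Learning of Extensive-Form and Matrix Games via Multiscale Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an $\varepsilon$-Nash equilibrium of a two-player zero-sum extensive-form game (EFG), with $X$ information sets and $A$ actions per player, takes about $XA/\varepsilon^2$ episodes of play. We determine the cost when the game can be run on a quantum computer. Our algorithm uses $\widetilde O(XA/\varepsilon)$ quantum episodes at any depth, and we prove a matching lower bound for $\varepsilon=O(A^{-1/2})$. The same rate holds for coarse correlated equilibria of two-player general-sum EFGs.

The method also settles the quantum query complexity of $d\times d$ zero-sum matrix games, up to logarithmic factors:
$$\widetilde\Theta\big(\min\{\sqrt d/\varepsilon^{2},\ d/\varepsilon,\ d^2\}\big).$$
The previous upper bounds were $\widetilde O(\sqrt d/\varepsilon^{5/2})$ and $\widetilde O(d/\varepsilon^{4/3})$. Both of our algorithms are instances of one variant of Online Mirror Descent (OMD), in which a gradient estimate of relative accuracy $1/\ell$ can be reused for $\ell$ rounds.

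## 1 Introduction

Extensive-form games model sequential play under imperfect information. Their classical sample complexity is well understood: up to logarithmic and depth factors, $XA/\varepsilon^2$ episodes are necessary and sufficient for an $\varepsilon$-Nash equilibrium in the zero-sum case [6, 14]. Bai, Jin, Mei, Song and Yu [5] described algorithms for EFGs through their *log-partition functions*. Hedge on the exponentially large normal form is the gradient of such a function, and rebalancing the function across the tree gives the sharp dependence on $XA$.

A game given by a simulator can also be run in superposition. A quantum computer estimates a mean with $1/\varepsilon$ calls instead of $1/\varepsilon^2$, so one may hope for the same saving in equilibrium learning. This was not known even for matrix games, where the best bound with linear dependence on the dimension is $\widetilde O(d/\varepsilon^{4/3})$ [28].

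The obstacle is adaptivity. Quantum estimation gains the most on one large batch of samples from a fixed distribution, whereas a learning algorithm keeps changing its policies. An accelerated method makes $1/\varepsilon$ updates and needs each gradient to accuracy $\sqrt\varepsilon$. Estimating these gradients separately costs $\varepsilon^{-3/2}$.

We remove this obstacle with dynamics that move slowly on every time scale. We obtain the following results.

- We introduce Multiscale OMD. It keeps the $\widetilde O(1/T)$ rate while requesting, for each dyadic $\ell$, only $O(T/\ell)$ estimates of relative accuracy $1/\ell$ (Section 3).
- With a log-partition function balanced from data, it learns a Nash equilibrium of a zero-sum EFG, or a coarse correlated equilibrium of a two-player general-sum EFG, from $\widetilde O(XA/\varepsilon)$ quantum episodes (Section 4).
- With implicitly stored iterates, it solves matrix games in $\widetilde O(\sqrt d/\varepsilon^2+1/\varepsilon^3)$ queries (Section 5).
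- We prove matching lower bounds. For matrix games they cover every accuracy below a constant (Section 6).

### 1.1 Related work

**Learning EFGs from bandit feedback.** Kozuno et al. [22] analyzed OMD with dilated entropy from sampled trajectories. Balanced exploration policies were introduced in [6] and developed in [5, 14]. Farina et al. [13] implemented normal-form Hedge efficiently, and Bai et al. [5] identified it with dilated-entropy OMD. We use the log-partition viewpoint of [5] and the balanced policy of [6]. Our weight construction uses the recursion behind the treeplex norms of [12].

**Quantum algorithms for games.** Classical sampling solves a matrix game with $\widetilde O(d/\varepsilon^2)$ queries [17]. Quantum Gibbs sampling gives $\widetilde O(\sqrt d/\varepsilon^3)$ [3], later improved to $\widetilde O(\sqrt d/\varepsilon^{5/2})$ [8, 15]. The recent paper [28] proves the upper bound $\widetilde O(d/\varepsilon^{4/3})$ and the lower bound $\Omega(\sqrt{d\min\{d,1/\varepsilon\}})$. Speedups are also known for evaluating perfect-information game trees [2]. We know of no earlier tight quantum bound for imperfect-information EFGs.

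**Variance reduction and anchoring.** Estimating gradient differences while regularizing toward one snapshot is the basis of [1, 9, 10]. Nested snapshots appear in nonconvex optimization [27]. Karmarkar, O'Carroll and Sidford [20] regularize toward several centers at once in order to save exact matrix-vector products. Our update belongs to this family. What we add is an analysis with noisy estimates reused on all scales, at accuracies that match the cost of quantum estimation.

## 2 Preliminaries

### 2.1 Extensive-form games and equilibria

**Trees and policies.** There are two players with perfect recall. Each has a known tree with at most $X$ information sets (infosets) and at most $A$ actions per infoset. We write $\mathcal C(x,a)$ for the infosets that can immediately follow action $a$ at $x$, and $\mathcal C(\emptyset)$ for the initial infosets.

A pair $(x,a)$ without children is *terminal*. Every episode ends at a terminal pair of each player. This holds in the layered model of [5], and in general after adding one-action infosets. Let $n_i$ count the terminal pairs of player $i$, and let $n=n_1+n_2\le 2XA$. We may assume $n\ge3$.

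We identify a policy $\mu$ of player 1 with its sequence form. Thus $\mu_\sigma$ is the product of the player's action probabilities on the path to the terminal pair $\sigma$. Likewise $\nu_\tau$ describes a policy of player 2.

**Episodes.** An outcome $o=(\sigma,\tau,c)$ consists of two terminal pairs and the total losses $c=(c_1,c_2)$, which range over a finite subset of $[-1,1]^2$. By perfect recall,
$$\mathbb P_{\mu,\nu}(\sigma,\tau,c)=\mu_\sigma\nu_\tau\,\omega(\sigma,\tau,c),\tag{1}$$
where $\omega\ge0$ is unknown and does not depend on the policies. If each of $H$ steps carries a loss in $[0,1]$, rescaling multiplies our upper bounds by $H$.

**Equilibria.** Let $\mathcal L_i(\mu,\nu)$ be the expected loss of player $i$. For a distribution $\pi$ over policy pairs, set
$$\mathrm{Reg}_1(\pi)=\mathbb E_\pi\mathcal L_1(\mu,\nu)-\min_{\mu'}\mathbb E_\pi\mathcal L_1(\mu',\nu),$$
and define $\mathrm{Reg}_2$ symmetrically. If both are at most $\varepsilon$, then $\pi$ is an $\varepsilon$-normal-form coarse correlated equilibrium (NFCCE).

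In a zero-sum game ($c_2=-c_1$), a pair is an $\varepsilon$-Nash equilibrium if
$$\mathrm{Gap}(\mu,\nu):=\max_{\nu'}\mathcal L_1(\mu,\nu')-\min_{\mu'}\mathcal L_1(\mu',\nu)\le\varepsilon.$$
In this case $\mathrm{Reg}_1(\pi)+\mathrm{Reg}_2(\pi)$ equals the gap of the averaged sequence forms.

### 2.2 Quantum episodes and entry queries

A *quantum episode* is one call, possibly inverted or controlled, to a unitary that acts on deterministic policy pairs by
$$|\mu,\nu\rangle|0\rangle\ \mapsto\ |\mu,\nu\rangle\sum_o\sqrt{\mathbb P_{\mu,\nu}(o)}\,|o\rangle|\chi_{\mu,\nu,o}\rangle .$$
The unit vectors $\chi_{\mu,\nu,o}$ are arbitrary. Running a classical simulator reversibly gives such a unitary. A randomized policy is played by preparing a superposition of deterministic ones.

A matrix game has $\mathcal L_1(\mu,\nu)=\mu^\top U\nu$ with $U\in[-1,1]^{d\times d}$. An *entry query* writes $U_{ij}$ into a register, in superposition over $(i,j)$. This is an EFG with $n=2d$, and an episode costs $O(1)$ entry queries.

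All algorithms output explicit classical policies. The notation $\widetilde O$ hides polylogarithmic factors in dimensions, inverse accuracies and inverse failure probabilities.

## 3 Multiscale OMD

### 3.1 Log-partition function and anchors

Let $K=K_1\times K_2\subset\mathbb R^n$. Each $K_i$ is the intersection of a probability simplex with an affine subspace, and contains a strictly positive point. Let $G$ be an $n\times n$ matrix with entries in $[-L,L]$. We want iterates $z^t\in K$ with small
$$\mathrm{Reg}:=\max_{u\in K}\frac1T\sum_{t=1}^T\langle Gz^t,z^t-u\rangle .$$

With $R(z)=\sum_\sigma z_\sigma\log z_\sigma$, define the log-partition function and its maximizer by
$$F(\theta)=\max_{z\in K}\{-\langle\theta,z\rangle-R(z)\},\qquad z(\theta)=-\nabla F(\theta).$$
We measure movement by the Hellinger distance $h(z,z')=\|\sqrt z-\sqrt{z'}\|_2$.

Fix $T=2^J$ with $J\ge1$. Set $\theta^t=0$ and $z^t=z(0)$ for $t\le0$. For $0\le j\le J$, the *level-$j$ blocks* are the integer intervals $((b-1)2^j,b2^j]$.

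Let $\bar\theta^t_j$ be the average of $\theta^s$ over the level-$j$ block just before the one containing $t$. The *anchor* is $a^t_j=z(\bar\theta^t_j)$, and we put $a^t_{J+1}=0$. Then $a^t_0=z^{t-1}$ and $a^t_J=z^0$, and
$$Gz^{t-1}=\sum_{j=0}^J G(a^t_j-a^t_{j+1}).\tag{2}$$
The $j$-th term is constant on level-$j$ blocks, so we estimate it once per block.

**Definition 1.** Let $z\in K$, $z'\in K\cup\{0\}$ and $1\le\ell\le T$. An *$\ell$-estimate* of $G(z-z')$ is a random vector whose error $\xi$ satisfies, conditionally on the past,
$$\|\mathbb E\xi\|_\infty\le\frac LT,\qquad \mathbb E\|\xi\|_\infty^2\le\frac{L^2}{\ell^2}\Big(h(z,z')^2+\frac\ell T\Big).$$

Let $\rho_j=2^{-j-1}$ for $j<J$ and $\rho_J=2^{-J}$. These weights sum to one.

> **Algorithm 1 (Multiscale OMD).** Given a learning rate $\eta$, for $t=1,\dots,T$:
>
> 1. For each level $j$ whose block starts at $t$, request a $2^j$-estimate $\Delta_j$ of $G(a^t_j-a^t_{j+1})$. Keep it until the block ends.
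> 2. Request a $1$-estimate $\Delta_*$ of $G(z^{t-1}-z^{t-2})$.
> 3. Set $\hat g^t=\Delta_*+\sum_j\Delta_j$, and update
> $$\theta^t=\sum_{j=0}^J\rho_j\bar\theta^t_j+\eta\hat g^t,\qquad z^t=z(\theta^t).$$

Step 2 is the usual optimistic correction, in the form of [23].

### 3.2 Regret bound with reused estimates

**Theorem 2.** Let $\eta=\kappa_0/(L\sqrt J)$ for a sufficiently small absolute constant $\kappa_0$. With probability at least $0.99$, both of the following hold.

1. $\mathrm{Reg}\le O(LJ^{3/2}\log n/T)$.
2. If $\mathrm{Reg}\ge0$, the sum of $h(z,z')^2$ over all requested pairs is $O(J\log n)$.

The proof is in Appendix B. The weight $\rho_j\approx2^{-j}$ is small enough that each level adds only $O(\log n)$ to the mirror descent potential. It is also large enough to absorb an error of relative size $2^{-j}$ that persists for $2^j$ rounds.

The requested values of $\ell$ sum to $(J+2)T$. Hence, if an $\ell$-estimate costs $\widetilde O(C\ell)$ queries, the whole run costs $\widetilde O(CT)$. Classical sampling pays $\ell^2$ for this accuracy. The next two sections give quantum estimators whose leading cost is linear in $\ell$.

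## 4 Balanced Multiscale OMD for extensive-form games

**Key ingredient I: balancing the log-partition function from data.** A *transition* $p$ on a player's tree assigns a distribution to each nonempty set of children, including $\mathcal C(\emptyset)$. Write $p(x)$ for the product of these probabilities on the path to $x$, and $p_\sigma=p(x)$ for $\sigma=(x,a)$. For every policy $\mu$, the entrywise product $p\circ\mu$ is a distribution on terminal pairs.

The balanced policy $\mu^\star$ chooses each action in proportion to the number of terminal pairs below it. The transition $p^\star$ chooses children by the same rule. The ratios telescope, so
$$\mu^\star_\sigma p^\star_\sigma=1/n_1.\tag{3}$$
Define $\nu^\star$ and $q^\star$ in the same way for player 2.

Our weights must also dominate the unknown transitions that each player faces when the *other* player explores:
$$\bar p_\sigma=\sum_{\tau,c}\nu^\star_\tau\,\omega(\sigma,\tau,c),\qquad \bar q_\tau=\sum_{\sigma,c}\mu^\star_\sigma\,\omega(\sigma,\tau,c).$$

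**Lemma 3.** From $O(n\log n)$ episodes one can compute positive transitions $p,q$ such that, with probability at least $0.99$,
$$5p\ge\max\{p^\star,\bar p\},\qquad 5q\ge\max\{q^\star,\bar q\}\qquad\text{on all terminal pairs}.$$

We use the coordinates $z=(p\circ\mu,\ q\circ\nu)$. A distribution has the form $p\circ\mu$ exactly when it splits mass among children according to $p$. These are linear equations, so $K$ is as in Section 3.

The chain rule for entropy gives a recursion for $z(\theta)$. Put $F_\sigma=-\theta_\sigma-\log p_\sigma$ at terminal pairs, and
$$F_x=\log\sum_a e^{F_{x,a}},\qquad F_{x,a}=\sum_{x'\in\mathcal C(x,a)}p(x'\mid x,a)F_{x'},\qquad \mu(a\mid x)=e^{F_{x,a}-F_x}.$$
This has the form of the balanced recursion in [5], with temperature $p(x)$ at infoset $x$. It takes one pass over the tree.

The matrix $G$ is defined by
$$(Gz)_\sigma=\frac1{p_\sigma}\sum_{\tau,c}\omega(\sigma,\tau,c)\,c_1\nu_\tau,\tag{4}$$
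and symmetrically for player 2. Then $\mathrm{Reg}=\mathrm{Reg}_1(\pi)+\mathrm{Reg}_2(\pi)$, where $\pi$ is uniform over the iterates.

**Key ingredient II: estimating differences along trajectories.** Suppose $z$ and $z'$ contain the policies $\nu$ and $\nu'$. Let $\bar\nu=(\nu+\nu')/2$. If $z'=0$, take $\nu'=0$ and $\bar\nu=\nu$ instead. Play $(\mu^\star,\bar\nu)$ and form the one-sparse vector
$$Y=\frac{c_1}{p_\sigma\mu^\star_\sigma}\cdot\frac{\nu_\tau-\nu'_\tau}{\bar\nu_\tau}\,e_\sigma .\tag{5}$$
Its mean is player 1's block of $G(z-z')$. We apply quantum multivariate mean estimation to it.

**Lemma 4.** On the event of Lemma 3, one may take $L=25n$, and an $\ell$-estimate costs $\widetilde O(\ell)$ quantum episodes in expectation.

**Main result.** Combining these lemmas with Theorem 2 gives the following. The proofs are in Appendix C.

**Theorem 5.** For every two-player EFG and $\varepsilon\in(0,1)$, an algorithm using
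$$\widetilde O(n/\varepsilon)\le\widetilde O(XA/\varepsilon)$$
quantum episodes outputs an $\varepsilon$-NFCCE with probability at least $2/3$. If the game is zero-sum, it outputs an $\varepsilon$-Nash equilibrium.

## 5 Implicit Multiscale OMD for matrix games

Theorem 5 solves a matrix game with $\widetilde O(d/\varepsilon)$ queries. When $d>\varepsilon^{-2}$, we do better by never writing down the iterates.

Here $K$ is a product of two simplices, $Gz=(U\nu,-U^\top\mu)$ and $L=1$. Every estimate will have the form $G\hat v$ for a known sparse vector $\hat v$. Every iterate and anchor is then a pair of Gibbs distributions with exponent $-Gw$, for a known sparse $w$. A quantum computer draws $\ell^2$ samples from such a distribution at a leading cost proportional to $\ell\sqrt d$.

The normalizing constants of these distributions are unknown. The next identity, which underlies the replica-exchange move [16], lets us estimate differences without them.

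**Lemma 6.** For positive distributions $\nu,\nu'$, let
$$\psi(i,i')=\Big(1-\frac{\nu_{i'}\nu'_i}{\nu_i\nu'_{i'}}\Big)_+ .$$
If $i\sim\nu$ and $i'\sim\nu'$ are independent, then
$$\mathbb E[\psi(i,i')(e_i-e_{i'})]=\nu-\nu',\qquad \mathbb E\psi(i,i')^2\le4h(\nu,\nu')^2.$$

**Theorem 7.** An algorithm using $\widetilde O(\sqrt d/\varepsilon^2+1/\varepsilon^3)$ entry queries outputs an $\varepsilon$-Nash equilibrium of a $d\times d$ game with probability at least $2/3$.

**Overview of techniques.** Lemma 6 supplies the estimates for Algorithm 1. The remaining difficulty is the output. The sparse estimates have negative entries, so they are not policies. Sampling every iterate separately would cost $\sqrt d/\varepsilon^{5/2}$.

We instead draw one pool of samples per anchor and run random walks down the tree of blocks. Lemma 6 gives each walk the correct marginal distribution. Part 2 of Theorem 2 bounds the error caused by sharing the pools. The proofs are in Appendix D.

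## 6 Lower bounds

**Theorem 8.** Consider quantum algorithms that output an $\varepsilon$-Nash equilibrium with probability at least $2/3$.

1. For $X,A\ge2$ and $\varepsilon\le1/(64\sqrt A)$, zero-sum EFGs with $X$ infosets and $A$ actions per player require $\Omega(XA/\varepsilon)$ quantum episodes.
2. For $d\ge32$ and $\varepsilon$ below an absolute constant, $d\times d$ games require $\Omega(\min\{\sqrt d/\varepsilon^2,\ d/\varepsilon,\ d^2\})$ entry queries.

The proof is in Appendix E. As in the linear programming lower bound of [4], we embed a composition of counting and search problems. We use Hadamard matrices in two ways. They let an $\varepsilon$-optimal policy encode $\min\{d,\varepsilon^{-2}\}$ hidden bits, and they force it to average over the entries that hide each bit.

Up to constants, part 1 also applies to NFCCE, because the marginals of an $\varepsilon$-NFCCE of a zero-sum game have gap at most $2\varepsilon$.

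For matrix games, use Theorem 7 when $d\ge\varepsilon^{-2}$. Otherwise use Theorem 5 or read the whole matrix. This gives the following.

**Corollary 9.** In the range of Theorem 8(2), the quantum query complexity of $d\times d$ zero-sum games is
$$\widetilde\Theta\big(\min\{\sqrt d/\varepsilon^2,\ d/\varepsilon,\ d^2\}\big).$$

## 7 Conclusion

Multiscale OMD lets an adaptive equilibrium algorithm obtain the full quadratic gain of quantum estimation. It gives tight query bounds for two-player EFGs at high accuracy, and for square matrix games at all accuracies below a constant.

Our algorithms are centralized, and we have not optimized the gate count for EFGs. Whether the rate $XA/\varepsilon$ extends to three or more players, or to general-sum extensive-form correlated equilibria, remains open. So does the optimal rate for EFGs when $\varepsilon\gg A^{-1/2}$.

## Appendix A. Technical tools

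We use three published quantum results.

**Fact A.1 (Mean estimation [11]).** Let a random vector $Y$ be a known function of the measurement outcome of a state prepared by a unitary. Suppose $\mathbb E\|Y\|_2^2\le s^2$ for a known $s$. Then $\mathbb EY$ can be estimated within $\alpha$ in $\ell_\infty$, with probability $1-\delta$, using $\widetilde O(1+s/\alpha)$ calls to the unitary and its inverse.

**Fact A.2 (Multiple Gibbs samples [15], building on [3, 18]).** Let $U\in[-1,1]^{d\times d}$, and let $w$ be known with $\|w\|_1\le\beta$, where $\beta\ge1$. Using $\widetilde O(\beta(\sqrt{dk}+k))$ entry queries, one can produce $k$ indices whose joint law is within $\delta$ in total variation of $k$ independent samples from the distribution proportional to $\exp(Uw)$.

The term $k$ covers $k>d$, by sampling in batches. Signed data reduce to nonnegative data by adding negated columns and shifting all entries, which does not change the Gibbs distribution.

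**Fact A.3 (Query lower bounds).** Let $Q$ denote bounded-error quantum query complexity.

- For partial Boolean functions, $Q(f\circ g)=\Omega(Q(f)Q(g))$, where $g$ is applied to disjoint inputs [19, 21, 25].
- A $q$-query algorithm accepts with a probability that is a polynomial of degree at most $2q$ in the input. Also $Q(\mathrm{OR}_g)=\Omega(\sqrt g)$ [7].
- For even $m$, deciding whether a string in $\{\pm1\}^m$ sums to $0$ or to $2$ takes $\Omega(m)$ queries [24]. We call this function $\mathrm{MAJ}_m$, with value $1$ when the sum is $2$.

Martingale differences $\xi_r\in\mathbb R^n$, with $n\ge3$, satisfy
$$\mathbb E\Big\|\sum_r\xi_r\Big\|_\infty^2\le2e\log n\sum_r\mathbb E\|\xi_r\|_\infty^2.\tag{6}$$
This is the standard consequence of the $(p-1)$-smoothness of $\frac12\|\cdot\|_p^2$ at $p=2\log n$.

We remove bias by multilevel Monte Carlo, as in [26].

**Lemma A.4.** Suppose $\|v\|_\infty\le B$. Suppose also that for every $\alpha$ and $\delta$, the vector $v$ can be estimated within $\alpha$ in $\ell_\infty$, with probability $1-\delta$, using $\widetilde O(1+s/\alpha)$ queries. Then for any $0<\alpha'\le\alpha$, an expected $\widetilde O(1+s/\alpha)$ queries give $\hat v$ with
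$$\|\mathbb E\hat v-v\|_\infty\le\alpha',\qquad \mathbb E\|\hat v-v\|_\infty^2\le\alpha^2,\qquad \|\hat v\|_\infty=O(B\alpha/\alpha').$$

*Proof.* Let $\alpha_l=2^{-l}\alpha/9$ and $m=\lceil\log_2(\alpha/\alpha')\rceil$. Clipping to $[-B,B]$ and taking $\delta$ small gives estimates $v_l$ with $\mathbb E\|v_l-v\|_\infty^2\le\alpha_l^2$. Draw independent $\chi_l\sim\mathrm{Bernoulli}(2^{-l})$ and output
$$\hat v=v_0+\sum_{l=1}^m2^l\chi_l(v_l-v_{l-1}),$$
computing only those $v_l$ that occur.

The mean is $\mathbb Ev_m$, which gives the bias bound. By Minkowski's inequality, the root mean square error is at most $\alpha_0+\sum_{l\ge1}2^{l/2}\cdot3\alpha_l\le9\alpha_0$. The output has norm $O(2^mB)$. Finally, $v_l$ is computed with probability at most $2^{1-l}$, so each level has expected cost $\widetilde O(1+s/\alpha)$. ∎

## Appendix B. Proof of Theorem 2

The point $z(\theta)$ is strictly positive, so it lies in the relative interior of $K$. Its optimality condition gives, for every $u\in K$,
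$$\mathrm{KL}(u\|z(\theta))=\langle\theta,u\rangle+R(u)+F(\theta).\tag{7}$$
In particular, the left side is convex in $\theta$. On $K$ we also have $h^2\le\mathrm{KL}$ and, by Cauchy–Schwarz, $\|z-z'\|_1^2\le8h(z,z')^2$.

Define
$$D^t_j=\mathrm{KL}(z^t\|a^t_j),\qquad V=\sum_{t=1}^T\sum_{j=0}^J\rho_jD^t_j,\qquad \kappa=\eta L=\kappa_0/\sqrt J.$$
We use $\rho_j\le2^{-j}\le2\rho_j$ throughout.

**Step 1: the mirror descent inequality.** By (7) and the update rule,
$$\eta\langle\hat g^t,z^t-u\rangle=\sum_j\rho_j\big[\mathrm{KL}(u\|a^t_j)-\mathrm{KL}(u\|z^t)-D^t_j\big].$$
By convexity in $\theta$,
$$\sum_{t=1}^T\mathrm{KL}(u\|a^t_j)\le\sum_{s=1-2^j}^{T-2^j}\mathrm{KL}(u\|z^s)\le2^j\,\mathrm{KL}(u\|z^0)+\sum_{t=1}^T\mathrm{KL}(u\|z^t).$$
Since $\mathrm{KL}(u\|z^0)=R(u)-R(z^0)\le2\log n$, we obtain
$$\eta\sum_t\langle\hat g^t,z^t-u\rangle\le2(J+1)\log n-V.\tag{8}$$

**Step 2: the optimistic correction.** By (2), $\hat g^t$ estimates $g^t=G(2z^{t-1}-z^{t-2})$. Put $y^t=G(z^t-z^{t-1})$, so that $y^0=0$ and $Gz^t-g^t=y^t-y^{t-1}$. Summation by parts gives
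$$\sum_t\langle Gz^t-g^t,z^t-u\rangle=\langle y^T,z^T-u\rangle-\sum_{t<T}\langle y^t,z^{t+1}-z^t\rangle.$$
We have $\|y^t\|_\infty\le L\|z^t-z^{t-1}\|_1$ and $\|z^T-u\|_1\le4$. Moreover $\sum_t\|z^t-z^{t-1}\|_1^2\le8\sum_tD^t_0\le16V$. For $\kappa\le1/128$ it follows that
$$\eta\sum_t\langle Gz^t-g^t,z^t-u\rangle\le\kappa(4+32V)\le1+V/4.\tag{9}$$

**Step 3: the size of the requests.** Number the requests $r$ in the order they are made. Request $r$ has a pair $(z_r,z'_r)$, a block $I_r$ of rounds in which it is used, and an error $\xi_r$. We regard the requests for $\Delta_*$ as additional level-$0$ requests. In all cases, a level-$j$ request has $z_r=a^t_j$ for every $t\in I_r$.

Set
$$\lambda_r=h(z_r,z'_r)^2+|I_r|/T,\qquad \Lambda=\sum_r\lambda_r.$$
For $j<J$, the triangle inequality gives $h(a^t_j,a^t_{j+1})^2\le2D^t_j+2D^t_{j+1}$ at every $t$ in the block. Averaging over the block and summing, the squared distances of these requests total at most
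$$\sum_{j<J}2^{-j}\sum_t(2D^t_j+2D^t_{j+1})\le12V.$$
The requests for $\Delta_*$ contribute at most $\sum_tD^t_0\le2V$, and level $J$ contributes $h(z^0,0)^2=2$. Since $\sum_r|I_r|=(J+2)T$,
$$\Lambda\le14V+J+4.\tag{10}$$

**Step 4: the effect of reusing errors.** Let $\zeta_r=\eta|I_r|\xi_r$, and define
$$S=\sum_r\|\zeta_r\|_\infty^2,\qquad M=\max_{u\in K}\sum_r\langle\zeta_r,u-z_r\rangle .$$
We have
$$\eta\sum_t\langle g^t-\hat g^t,z^t-u\rangle=\sum_r\langle\zeta_r,u-z_r\rangle+\sum_r\frac1{|I_r|}\sum_{t\in I_r}\langle\zeta_r,z_r-z^t\rangle .$$
The iterates inside $I_r$ depend on $\zeta_r$, so we bound the last term pathwise. For a level-$j$ request,
$$\langle\zeta_r,z_r-z^t\rangle\le\|\zeta_r\|_\infty\sqrt{8D^t_j}\le32\|\zeta_r\|_\infty^2+D^t_j/16 .$$
The block averages of $D^t_j$, summed over all requests, total at most $4V$. Hence
$$\eta\sum_t\langle g^t-\hat g^t,z^t-u\rangle\le M+32S+V/4.\tag{11}$$

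**Step 5: concentration.** Both $z_r$ and $\lambda_r$ are determined before request $r$ is answered. By Definition 1, $\|\zeta_r\|_\infty^2$ has conditional expectation at most $\kappa^2\lambda_r$, and the conditional mean of $\zeta_r$ has norm at most $\kappa|I_r|/T$. Let $\zeta^\circ_r$ be $\zeta_r$ minus its conditional mean. Then
$$M\le M^\circ+4\kappa(J+2),\qquad M^\circ:=2\Big\|\sum_r\zeta_r^\circ\Big\|_\infty+\Big|\sum_r\langle\zeta^\circ_r,z_r\rangle\Big|.$$

There are at most $3T$ requests, so $1\le\Lambda\le15T$. For each power of two $m\in[1,16T]$, define $S_m$ and $M^\circ_m$ by keeping only the requests with $\lambda_1+\dots+\lambda_r\le m$. This truncation is predictable. By (6) and the orthogonality of scalar martingale differences,
$$\mathbb ES_m\le\kappa^2m,\qquad \mathbb E(M^\circ_m)^2\le O(\kappa^2m\log n).$$

Apply Markov's inequality and a union bound over the $J+5$ values of $m$. Then choose $m\in[\Lambda,2\Lambda)$, for which nothing is truncated. With probability at least $0.99$,
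$$S\le O(J\kappa^2\Lambda),\qquad M^\circ\le O\big(\sqrt{J\kappa^2\Lambda\log n}\big)\le\log n+O(J\kappa^2\Lambda).$$
Since $J\kappa^2=\kappa_0^2$, inequality (10) gives $M+32S\le V/4+O(J+\log n)$ for small $\kappa_0$.

Adding (8), (9) and (11) now yields
$$\eta T\cdot\mathrm{Reg}+V/4\le O(J\log n).$$
Part 1 follows from $V\ge0$. Part 2 follows from (10). ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 3

Play $(\mu^\star,\nu^\star)$ for $O(n\log n)$ episodes and measure the outcomes. The terminal pair $\sigma$ has probability $f_\sigma=\mu^\star_\sigma\bar p_\sigma$. By Bernstein's inequality and a union bound, with probability at least $0.99$ all empirical frequencies of both players satisfy
$$|\hat f_\sigma-f_\sigma|\le f_\sigma/2+1/(2n).$$

Put $v_\sigma=(2\hat f_\sigma+1/n_1)/\mu^\star_\sigma$. By (3),
$$\max\{p^\star,\bar p\}\le v\le3\bar p+2p^\star.$$
Every policy has $\langle p^\star,\mu\rangle=1$, and also $\langle\bar p,\mu\rangle=1$ by (1). Thus $\max_\mu\langle v,\mu\rangle\le5$.

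Define $W(\sigma)=v_\sigma$ at terminal pairs, and recursively
$$W(x)=\max_aW(x,a),\qquad W(x,a)=\sum_{x'\in\mathcal C(x,a)}W(x').$$
Use the same sum at the root $\emptyset$. Backward induction gives $W(\emptyset)=\max_\mu\langle v,\mu\rangle\le5$.

Set $p(x'\mid x,a)=W(x')/W(x,a)$. Since $W(x,a)\le W(x)$, forward induction gives $p(x)\ge W(x)/W(\emptyset)$. Hence $5p_\sigma\ge v_\sigma$. The construction of $q$ is the same. ∎

### C.2 Proof of Lemma 4

Lemma 3 and (3) give $1/p_\sigma\le5n\mu^\star_\sigma$. By (4),
$$|G_{\sigma\tau}|\le\frac{\sum_c\omega(\sigma,\tau,c)}{p_\sigma q_\tau}\le5n\,\frac{\bar q_\tau}{q_\tau}\le25n.$$
The other block is symmetric.

By (1), the vector $Y$ in (5) has the required mean. We also have $(\nu_\tau-\nu'_\tau)^2/\bar\nu_\tau\le4(\sqrt{\nu_\tau}-\sqrt{\nu'_\tau})^2$. Therefore
$$\mathbb E\|Y\|_2^2\le25n^2\sum_\tau\bar q_\tau\frac{(\nu_\tau-\nu'_\tau)^2}{\bar\nu_\tau}\le500n^2\,h(q\circ\nu,q\circ\nu')^2.$$

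Concatenate $Y$ with its counterpart for player 2, obtained from a second episode. The result has mean $G(z-z')$ and second moment at most $L^2h(z,z')^2$. Apply Fact A.1 and Lemma A.4 with
$$s=Lh(z,z'),\qquad B=4L,\qquad \alpha=\frac L\ell\sqrt{h(z,z')^2+\ell/T},\qquad \alpha'=\frac LT .$$
Here $\alpha'\le\alpha$ and $s/\alpha\le\ell$, which proves the claim. ∎

### C.3 Proof of Theorem 5

Condition on the event of Lemma 3. By Theorem 2, a run with $T=\widetilde O(n/\varepsilon)$ has $\mathrm{Reg}_1+\mathrm{Reg}_2\le\varepsilon$ with probability at least $0.99$. By Lemma 4, its expected cost is $\widetilde O(T)$. In a zero-sum game we output the averaged sequence forms.

For a general-sum game, first note that both regrets of a known $\pi$ can be estimated within $\varepsilon$ using $\widetilde O(n/\varepsilon)$ episodes. The expected losses are scalar means. The best-response values are determined by $G\bar z$, where $\bar z$ is the mean of $\pi$ in our coordinates. We estimate $G\bar z$ in $\ell_\infty$ by (5) with $z'=0$. We take the failure probabilities small enough that, with probability $0.99$, all such estimates below are accurate.

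Given $\lambda\in[0,1]$, run the algorithm with losses $(\lambda c_1,(1-\lambda)c_2)$. Compute numbers $b_i\in[\mathrm{Reg}_i,\mathrm{Reg}_i+2\varepsilon]$ for the original losses. Repeat until
$$\lambda b_1+(1-\lambda)b_2\le3\varepsilon.$$
This takes $O(1)$ runs in expectation.

If $b_2\le b_1$ at $\lambda=1$, or $b_1\le b_2$ at $\lambda=0$, that run gives a $3\varepsilon$-NFCCE. Otherwise, $O(\log(2/\varepsilon))$ bisection steps find two runs with $|\lambda-\lambda'|\le\varepsilon$, $b_1\ge b_2$ and $b'_1\le b'_2$. Mix their outputs so that the two coordinates of the corresponding mixture of $b$ and $b'$ are equal.

Since $|b'_i|\le4$, we have $\lambda b'_1+(1-\lambda)b'_2\le11\varepsilon$. The common coordinate is therefore at most $11\varepsilon$. Each $\mathrm{Reg}_i$ is convex in $\pi$, so the mixture is an $11\varepsilon$-NFCCE.

Finally, rescale $\varepsilon$, and stop the algorithm if it exceeds ten times its expected cost bound. ∎

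## Appendix D. Proofs for Section 5

### D.1 Proof of Lemma 6

Let $P(i,i')=\nu_i\nu'_{i'}$ and $P'(i,i')=P(i',i)$, so that $P\psi=(P-P')_+$. Since $P-P'$ is antisymmetric, the coefficient of $e_i$ in the expectation is
$$\sum_{i'}(P-P')(i,i')=\nu_i-\nu'_i.$$
For the second moment,
$$\mathbb E\psi^2=\sum_{P>P'}\frac{(P-P')^2}P\le4\sum_{P>P'}(\sqrt P-\sqrt{P'})^2=2h(P,P')^2\le4h(\nu,\nu')^2.$$
The last step is the subadditivity of $h^2$ over product distributions. ∎

### D.2 Proof of Theorem 7

Take $T=\widetilde O(1/\varepsilon)$. We call the sampler of Fact A.2 only $O(T)$ times. With a small enough $\delta$, we may treat its samples as exact and lose $0.01$ in success probability.

**The estimator.** Suppose a request concerns $z(\theta)$ and $z(\theta')$, where $\theta=Gw$, $\theta'=Gw'$ and $\|w\|_1,\|w'\|_1\le\beta$. For either player's pair of distributions,
$$\psi(i,i')=\big(1-\exp(\theta_i-\theta_{i'}+\theta'_{i'}-\theta'_i)\big)_+.$$
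Each coordinate of $Gw$ is the mean of a variable bounded by $\beta$ that costs one entry query. The map $x\mapsto(1-e^x)_+$ is $1$-Lipschitz. By Fact A.1, we can estimate $\psi$ within $\alpha$ using $\widetilde O(1+\beta/\alpha)$ queries.

Lemma A.4 then gives $\hat\psi$ with bias at most $1/(8T)$ and mean square error at most $\ell/T$, at expected cost $\widetilde O(\beta\sqrt{T/\ell})$.

For each player, draw $k=\lceil C\ell^2\log(2d)\rceil$ independent pairs $(i,i')$ and average the vectors $\hat\psi\cdot(e_i-e_{i'})$. Concatenate the two averages into $\hat v$, and return $G\hat v$ implicitly.

By Lemma 6, the bias of $G\hat v$ is at most $1/(4T)$. Each of its $k$ summands has mean square $\ell_\infty$ norm $O(h(z,z')^2+\ell/T)$. By (6), its error satisfies
$$\mathbb E\|\xi\|_\infty^2\le O\Big(\frac{\log(2d)}k\Big)\Big(h(z,z')^2+\frac\ell T\Big)+\frac1{8T^2}.$$
For large $C$, this is an $\ell$-estimate. For the single request with $z'=0$, the point $z^0$ is uniform, and we let $\hat v$ consist of the empirical distributions of $k$ uniform samples.

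**The cost of the run.** Each $\theta^t$ is a convex combination of earlier exponents plus $\eta\hat g^t$. By induction, every iterate and anchor has an exponent $Gw$ with known $w$ and
$$\|w\|_1\le\beta:=1+\eta\sum_r|I_r|\,\|\hat v_r\|_1 .$$
At any moment the algorithm uses the part of this sum accumulated so far.

Since $\mathbb E|\hat\psi|\le2$, we have $\mathbb E\beta=O(JT)$. Lemma A.4 also gives $\beta\le\mathrm{poly}(T)$ always, which controls the logarithmic factors. Given the past, a request has expected cost
$$\widetilde O\big(\beta(\ell\sqrt d+\ell^2\sqrt{T/\ell})\big)\le\widetilde O\big(\beta\ell(\sqrt d+T)\big).$$
The expected cost of the run is therefore $\widetilde O(T^2(\sqrt d+T))$.

In a zero-sum game, $\mathrm{Reg}$ is the gap of the average iterate and is nonnegative. So with probability at least $0.99$, both bounds of Theorem 2 hold. Fix such a run.

**Rounding.** We describe the procedure for player 2. The blocks inside $\{1,\dots,T\}$ form a binary tree. Let $\nu_I$ be player 2's part of the anchor used during block $I$, and let $I'$ be the parent of $I$. The root carries the uniform distribution, and the leaf $\{t\}$ carries $\nu^{t-1}$. Let $\psi_I$ be the function of Lemma 6 for $(\nu_I,\nu_{I'})$.

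For each non-root block $I$, draw a fresh pool of $|I|^2$ samples from $\nu_I$. A *walk* starts at the root, holding a uniformly random index. While it holds an index $i'$ at an internal node, it does the following:

1. It moves to a uniformly random child $I$.
2. It picks $i$ uniformly from the pool of $I$.
3. It replaces $i'$ by $i$ with probability $\psi_I(i,i')$.

At a leaf, the walk outputs its index. We run $T^2$ walks, independently given the pools, and return their empirical distribution $\hat\nu$.

**Accuracy of the rounding.** Let $\tilde\nu$ be the output law of a walk given the pools. Let $\lambda_I$ be the law of the index held at $I$, given the pools and given that the walk visits $I$. By Lemma 6 and induction down the tree, $\mathbb E\lambda_I=\nu_I$. Hence $\mathbb E\tilde\nu=\frac1T\sum_t\nu^{t-1}$, which is within $2/T$ of the average iterate in $\ell_1$.

Let $f_I(i)\in[-1,1]^d$ be the expected column of $U$ selected by a walk that holds $i$ at $I$, averaged over the pools strictly below $I$. Reveal the pools one level at a time, from the root downward. After level $j$ is revealed, the conditional expectation of $U\tilde\nu$ is
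$$\sum_{I\text{ at level }j}\frac{|I|}T\Big[\mathbb E_{i'\sim\lambda_{I'}}f_I(i')+\frac1{|I|^2}\sum_{i\in\text{pool}(I)}Y_{I,i}\Big],$$
where
$$Y_{I,i}=\mathbb E_{i'\sim\lambda_{I'}}\big[\psi_I(i,i')\,(f_I(i)-f_I(i'))\big].$$

Given the coarser pools, the vectors $Y_{I,i}$ at one level are independent. Thus $U(\tilde\nu-\mathbb E\tilde\nu)$ is a martingale with one increment per pool element, namely the centered $Y_{I,i}$ divided by $T|I|$.

Jensen's inequality, the identity $\mathbb E\lambda_{I'}=\nu_{I'}$ and Lemma 6 give $\mathbb E\|Y_{I,i}\|_\infty^2\le16h(\nu_I,\nu_{I'})^2$. By (6) and Theorem 2(2),
$$\mathbb E\|U(\tilde\nu-\mathbb E\tilde\nu)\|_\infty^2\le O\Big(\frac{\log(2d)}{T^2}\Big)\sum_Ih(\nu_I,\nu_{I'})^2=\widetilde O(T^{-2}).$$
Inequality (6) also gives $\mathbb E\|U(\hat\nu-\tilde\nu)\|_\infty^2=\widetilde O(T^{-2})$.

Round player 1 in the same way. We have $\mathrm{Gap}(\mu,\nu)=\max_j(U^\top\mu)_j-\min_i(U\nu)_i$. By Markov's inequality, $\mathrm{Gap}(\hat\mu,\hat\nu)=\widetilde O(1/T)\le\varepsilon$ with probability at least $0.99$.

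**Cost of the rounding.** The pools cost $\widetilde O(\beta T(\sqrt d+T))$ queries.

To toss a coin of bias $\psi$, draw $u$ uniformly from $[0,1]$. For $l=1,2,\dots$, estimate $\psi$ within $2^{-l}$. Decide whether $u<\psi$ as soon as the estimate differs from $u$ by more than $2^{-l}$. If the estimates are accurate, the decision is correct, and stage $l$ is reached with probability $O(2^{-l})$.

Stop after $O(J)$ stages, and give each estimate a sufficiently small inverse-polynomial failure probability. Then each coin has expected cost $\widetilde O(\beta)$, and all $2JT^2$ coins are correct with probability at least $0.99$.

The total expected cost is $\widetilde O(T^2\sqrt d+T^3)$. Stopping at ten times this bound completes the proof. ∎

## Appendix E. Proof of Theorem 8

**Lemma E.1.** For every $k\ge2$ there are a set $\mathcal B\subset\{0,1\}^k$ and a function $f:\mathcal B\to\{0,1\}$ with $Q(f)=\Omega(k)$, such that all strings in $\mathcal B$ have weight $\lfloor k/2\rfloor$ and pairwise distance greater than $k/8$.

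*Proof.* For bounded $k$, take two strings with disjoint supports and different labels.

For large $k$, greedy packing gives $|\mathcal B|\ge2^{k/4}$. Multilinear polynomials of degree at most $k/32$ span a space of dimension at most $2^{0.21k}$. So some nonzero $\varphi:\mathcal B\to\mathbb R$ is orthogonal to all of them. Let $f=\mathbf 1\{\varphi>0\}$.

If an algorithm computes $f$ with bounded error, its acceptance probability minus $1/2$ has positive inner product with $\varphi$. By Fact A.3, it makes more than $k/64$ queries. ∎

Any real vector within $\ell_1$ distance $k/16$ of a string $b\in\mathcal B$ determines $b$, and hence $f(b)$.

For $k$ a power of two, let $\mathsf H_k$ be a $k\times k$ Hadamard matrix with entries $\pm1$. It satisfies
$$\|v\|_1\le\sqrt k\,\|v\|_2=\|\mathsf H_kv\|_2.\tag{12}$$
In both constructions below, we reach the exact number of actions by duplicating actions.

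### E.1 Extensive-form games

Let $k$ be the largest power of two with $2k\le A$. Let $m$ be the largest even integer at most $1/(16\varepsilon)$, and put $\gamma=2/m\in[32\varepsilon,64\varepsilon]$.

Take $f$ from Lemma E.1 on $Xk$ bits. An input to $f\circ\mathrm{MAJ}_m$ consists of strings $E_{x,i}\in\{\pm1\}^m$ for $x\in[X]$ and $i\in[k]$. Their averages are $\gamma b_{x,i}$, for some $b\in\mathcal B$. By Fact A.3, this function needs $\Omega(Xkm)=\Omega(XA/\varepsilon)$ queries.

In the game, chance draws a public $x\in[X]$ and a hidden $s\in[m]$, both uniformly. Player 1 picks $v\in\{\pm e_1,\dots,\pm e_k\}$. Player 2 simultaneously picks $i\in[k]$ and a sign. The loss of player 1 is
$$\pm\tfrac12\big(E_{x,i}(s)-(\mathsf H_kv)_i\big).$$
A quantum episode costs $O(1)$ input queries.

A policy of player 1 gives points $v_x$ in the unit $\ell_1$ ball. Its worst-case loss is
$$\frac1{2X}\sum_x\|\gamma b_x-\mathsf H_kv_x\|_\infty .$$
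Since $\gamma\sqrt k\le1$, inequality (12) shows that $v_x=\gamma\mathsf H_k^{-1}b_x$ is feasible. The value of the game is therefore zero. Any $\varepsilon$-Nash equilibrium satisfies
$$\sum_x\|b_x-\mathsf H_kv_x/\gamma\|_1\le2\varepsilon Xk/\gamma\le Xk/16,$$
and so determines $f(b)$. ∎

### E.2 Matrix games

Let $C$ be a large constant and assume $\varepsilon\le1/(4C)$. Choose the parameters as follows:

- $m$ is the largest power of two at most $\min\{1/(C\varepsilon),d/8\}$;
- $k$ is the largest power of two at most $\min\{m^2/4,d/8\}$;
- $g=\lfloor d/(2k)\rfloor$ and $\gamma=1/m$.

Then $4\le m\le k$.

An input to $f\circ\mathrm{OR}_g\circ\mathrm{MAJ}_m$ consists of strings $E_{i,l}\in\{\pm1\}^m$, for $i\in[k]$ and $l\in[g]$, each with sum $0$ or $2$. The string $b$ with $b_i=\max_l\mathrm{MAJ}_m(E_{i,l})$ lies in $\mathcal B$. By Fact A.3, the query complexity of this function is
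$$\Omega(k\sqrt g\,m)=\Omega(m\sqrt{kd})=\Omega\big(\min\{\sqrt d/\varepsilon^2,\ d/\varepsilon,\ d^2\}\big).$$

**Randomization.** Permute each string independently and uniformly. This costs no queries and preserves its sum. For each $i$, select the first string $E_{i,l}$ with the largest sum. Let $E'$ be the $k\times m$ matrix of the selected strings. We claim that $\|E'\|_{\mathrm{op}}=O(\sqrt k)$ with probability at least $0.99$.

Before permuting, match each $-1$ in a string with a $+1$. At most two entries per row remain unmatched, so the unmatched part has Frobenius norm at most $\sqrt{2k}$.

Condition on the unordered positions of the matched pairs. Their orientations are independent fair signs. For unit vectors $x,y$, the matched part $E''$ gives a Rademacher sum $x^\top E''y$ whose squared coefficients sum to at most $2$. Hoeffding's inequality and a union bound over $1/4$-nets of sizes $9^k$ and $9^m$ prove the claim.

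**The game.** Put $w^*=\mathbf 1/(2m)$. Consider the following affine functions of $(v,w)\in\mathbb R^k\times\mathbb R^m$:
$$\pm\big(\mathsf H_m(w-w^*)\big)_s,\qquad \langle E_{i,l},w\rangle-(\mathsf H_kv)_i,\qquad \frac1k\sum_i(\mathsf H_kv)_i-\frac\gamma2 .$$
Player 1 picks a vertex of the unit $\ell_1$ ball in $\mathbb R^{k+m}$. Player 2 picks one of these $2m+kg+1$ functions. The loss is half the value of the function at the vertex.

Both players have at most $d$ actions, and all entries lie in $[-1,1]$. An entry query costs $O(1)$ input queries.

Let $v^*=\gamma\mathsf H_k^{-1}b$. By (12), $\|v^*\|_1\le\gamma\sqrt k\le1/2$, so $(v^*,w^*)$ lies in the ball. All the functions are nonpositive there, so the value of the game is at most zero.

**Decoding.** An $\varepsilon$-Nash equilibrium gives a point $(v,w)$ at which every function is at most $2\varepsilon$. Put $y=\mathsf H_kv$. Since $E'w^*=\gamma b$, the three families of functions give
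$$\|w-w^*\|_2\le2\varepsilon,\qquad \gamma b_i-y_i\le2\varepsilon+|(E'(w-w^*))_i|,\qquad \sum_i(y_i-\gamma b_i)\le2\varepsilon k .$$
Consequently,
$$\|y-\gamma b\|_1=\sum_i(y_i-\gamma b_i)+2\sum_i(\gamma b_i-y_i)_+\le6\varepsilon k+4\varepsilon\sqrt k\,\|E'\|_{\mathrm{op}}=O(\varepsilon k).$$
We have $\gamma\ge C\varepsilon$, so for large $C$ this is at most $\gamma k/16$. We therefore recover $f(b)$ with probability at least $0.99\cdot2/3=0.66$. A constant number of repetitions gives a bounded-error algorithm for the composed function. ∎
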